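\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\TMAX}{T_{\scriptscriptstyle{MAX}}}

\title{A Short Proof of the Two-Parameter Reduction for Minimum Time
Planar Paths With Bounded Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the fastest planar path with acceleration of magnitude at most one and
with given position and velocity at both ends. Johnson showed that, unless its
acceleration is constant or bang-bang, this path can be found by a search over a
rotation $\theta$, a dilation $0<\alpha<\Lambda(\theta)$, and a reflection. We
give a short, self-contained proof. One hyperbolic substitution solves the
velocity conditions exactly, gives the bound on the dilation, and puts the
equation to be searched in closed form. We also show that the accompanying test
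for bang-bang minimizers is not sufficient as stated, and we prove a corrected
test, which for some boundary values requires the search itself.
\end{abstract}

\begin{keywords}
minimum time paths, bounded acceleration, bilinear tangent law, catenary
\end{keywords}

\begin{AMS}
49K15, 49M05, 49N05
\end{AMS}

\section{Introduction}

We study a point in the plane that must pass from one position and velocity to
another as quickly as possible, using acceleration of magnitude at most one. The
fastest path is unique. Its acceleration is constant, or reverses once, or turns
continuously, and the last case is the hard one to compute.

Johnson \cite{johnson} reduced that case to a search over two continuous
parameters and a sign. Once the change in velocity is normalized to $(1,0)$, a
rotation $-\pi/2<\theta<\pi/2$, a dilation $\alpha>0$, and a reflection
determine exactly one candidate with the right endpoint velocities. Only the
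displacement remains to be matched, and $\alpha$ is bounded in terms of $\theta$
and the boundary values. His proof takes eight lemmas
\cite[Lemmas 4.1--4.8]{johnson}. They include an extremal estimate for the
dilation, a monotonicity argument for the candidate, and a three-case analysis
that brackets the candidate so that it can be found by bisection.

This paper makes two contributions. The first is a shorter proof of the
reduction (Theorem \ref{thm:main}). Carozza, Johnson, and Morgan \cite{cjm}
observed that the velocity traces a catenary. We take the abscissa of that
catenary as the variable, and the velocity conditions can then be solved
outright. Existence and uniqueness of the candidate come down to the fact that
$\sinh$ is a bijection, and the bound on the dilation to the inequality
$2\sinh h>e^h-1$ for $h>0$. No bisection is needed.

The second concerns Morgan's test for constant and bang-bang minimizers
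\cite[Proposition 2.2]{johnson}. One of its cases admits bang-bang paths that
are not fastest, so the test is false as stated. We give an example and prove a
corrected version (Proposition \ref{prop:cases}). The proof of the reduction does
not depend on it.

The ingredients are not new. The form of the optimal acceleration is the
bilinear tangent law \cite{bryson,cjm}, which we rederive by the convexity
argument of Bellman, Glicksberg, and Gross \cite{bgg} and LaSalle
\cite{lasalle}. The normalization, the parameters, and the bounds $\TMAX$ and
$\Lambda$ are Johnson's. The computation in section \ref{sec:time} is the
classical one for a chain hung between two points \cite{routh}. The same control
problem is treated by Feng and Krogh \cite{feng} and by Akulenko and Koshelev
\cite{akulenko}; we have not compared our formulas with theirs, and we claim no
priority for explicit integration of the law. More recently, Baez et al.\
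\cite{baez} studied a variant with at most two constant thrusts. No result from
these works is assumed below.

\section{Minimum Time Paths}\label{sec:paths}

Fix endpoint velocities $V_1,V_2$ and a displacement $D=(\delta_x,\delta_y)$,
and put
\[
W=V_2-V_1,\qquad M=\tfrac12(V_1+V_2)=(w,v).
\]
We exclude the trivial case $W=D=0$. A path $r=(x,y)$ on $[0,T]$ is
\emph{admissible} if $r(0)=0$, $r(T)=D$, $r'(0)=V_1$, $r'(T)=V_2$, and $r'$ is
Lipschitz with $|r''|\le1$ almost everywhere. A \emph{minimizer} is an
admissible path of least duration $T$. By integration by parts, a measurable
function $a$ with $|a|\le1$ is the acceleration of an admissible path exactly
when
\begin{equation}
\int_0^T a\,dt=W,\qquad \int_0^T\Bigl(\frac T2-t\Bigr)a\,dt=D-TM.
\label{eqn:moments}
\end{equation}

One admissible path brakes to rest, moves along a segment from rest to rest, and
then speeds up to $V_2$. The first and last stages take time $|V_i|$ and have
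displacement $|V_i|V_i/2$, and a segment of length $L$ takes time $2\sqrt L$.
The total is
\[
\TMAX=|V_1|+|V_2|+2\,\bigl|D-\tfrac12|V_1|V_1-\tfrac12|V_2|V_2\bigr|^{1/2}.
\]

\begin{proposition}\label{prop:law}
There is exactly one minimizer. It has $T\le\TMAX$, and there are
$A,B\in\mathbb{R}^2$, not both zero, such that almost everywhere
\begin{equation}
a(t)=\frac{At+B}{|At+B|}.
\label{eqn:law}
\end{equation}
\end{proposition}

\begin{proof}
The measurable functions $b:[0,1]\to\mathbb{R}^2$ with $|b|\le1$ form a convex,
weakly compact subset of $L^2$. Hence the pairs
$\bigl(\int_0^1 b\,dz,\int_0^1(\frac12-z)b\,dz\bigr)$ form a compact convex set
$K\subset\mathbb{R}^4$. Taking $b(z)=a(Tz)$ in (\ref{eqn:moments}), we see that
an admissible path of duration $T>0$ exists exactly when
\[
p(T)=\bigl(W/T,\ (D-TM)/T^2\bigr)\in K.
\]
This holds at $\TMAX$, and it fails near $0$ because $|p(T)|\to\infty$. So there
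is a least such $T$, and $p(T)$ lies on the boundary of $K$. Some nonzero linear
functional therefore attains its maximum over $K$ at $p(T)$. In other words,
there is a pair $(A,B)\ne(0,0)$ such that every admissible acceleration on
$[0,T]$ maximizes $\int_0^T(At+B)\cdot a\,dt$ among all $|a|\le1$. Since $At+B$
vanishes at most once, the only maximizer is (\ref{eqn:law}).
\end{proof}

If $A$ and $B$ are linearly dependent, then (\ref{eqn:law}) is either a
\emph{constant} unit vector or \emph{bang-bang}, that is, a unit vector that
reverses once in $(0,T)$. If they are independent, we call the acceleration and
its path \emph{turning}. In that case put $N=A/|A|$ and write
$B=\rho(E+\tau_1N)$, where $\rho>0$ and $E$ is a unit vector perpendicular to
$N$. With $\alpha=|A|/\rho$, the law becomes
\begin{equation}
a(t)=\frac{E+\tau N}{\sqrt{1+\tau^2}},\qquad \tau=\tau_1+\alpha t.
\label{eqn:frame}
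\end{equation}
Since $a\cdot E>0$, an admissible turning path has
\begin{equation}
W\cdot E>0.
\label{eqn:positive}
\end{equation}

If $W=0$, then the minimizer is neither turning nor constant, so it is
bang-bang. If $W\ne0$, a rotation and a change of scale make $W=(1,0)$ (section
\ref{sec:norm}). The next proposition sorts the cases under this normalization.
Equation (\ref{eqn:morgan}) is Morgan's, and the sign condition after it is the
usual switching rule in one dimension (see \cite[section I-B]{baez}).

\begin{proposition}\label{prop:cases}
Let $W=(1,0)$.
\begin{enumerate}
\item The minimizer has constant acceleration if and only if $D=M$.
\item If $D\ne M$ and $v=\delta_y=0$, the minimizer is bang-bang.
\item If $D\ne M$ and $(v,\delta_y)\ne(0,0)$, an admissible bang-bang path
exists if and only if $v\ne0$, $T_0=\delta_y/v>1$, and
\begin{equation}
\delta_x-wT_0=\epsilon\,(T_0^2-1)/4\quad\text{for some }\epsilon=\pm1.
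\label{eqn:morgan}
\end{equation}
This path is the minimizer if and only if no admissible turning path has
$T<T_0$. That is always so when $\epsilon(\delta_x-w)\ge0$.
\end{enumerate}
In all remaining cases the minimizer is turning.
\end{proposition}

\begin{proof}
By (\ref{eqn:moments}), an admissible path has $T\ge1$, with equality exactly
when its acceleration is a constant unit vector. That vector must be $(1,0)$,
and the path it gives is admissible exactly when $D=M$. This proves (1). In (2),
reflection in the $x$-axis preserves the boundary values. By uniqueness the
minimizer has $y''=0$, so it is not turning.

In (3), the first equation of (\ref{eqn:moments}) says that a bang-bang
acceleration is $(\epsilon,0)$ until time $(T+\epsilon)/2$ and $(-\epsilon,0)$
afterwards, with $T>1$ and $\epsilon=\pm1$. The second equation then reads
$D-TM=(\epsilon(T^2-1)/4,\,0)$. This gives the stated conditions, and shows that
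there is at most one admissible bang-bang path. If that path is not the
minimizer, then the minimizer is faster and must be turning. The converse is
clear.

Finally, every admissible path has $T>1$ and
\[
\epsilon x'(t)\le\min\{\epsilon x'(0)+t,\ \epsilon x'(T)+T-t\}.
\]
Integrating over $[0,T]$ gives
\begin{equation}
q(T):=(T^2-1)/4-\epsilon(\delta_x-wT)\ge0.
\label{eqn:q}
\end{equation}
The function $q$ is strictly convex and $q(T_0)=0$. If
$\epsilon(\delta_x-w)\ge0$, then $q(1)\le0$. Thus $q<0$ on $(1,T_0)$, and
$T\ge T_0$.
\end{proof}

In \cite[Proposition 2.2]{johnson}, equation (\ref{eqn:morgan}) alone is said to
give a constant or bang-bang minimizer. For a counterexample take $M=(-2,v)$ and
$D=(-4,5v)$ with $v\ne0$, so that (\ref{eqn:morgan}) holds with $T_0=5$ and
$\epsilon=1$. When $v=\frac14$, the acceleration equal to $(\frac12,\frac34)$ on
$[0,1]$ and $(\frac12,-\frac34)$ on $[1,2]$ satisfies (\ref{eqn:moments}) with
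$T=2$, so the minimizer is turning. When $v=2$, a path with $T<5$ would have
$T\le3$, because $q(T)=(T-3)(T-5)/4$. Then (\ref{eqn:moments}) would give
$4\le\delta_y-vT\le T^2/4\le9/4$, which is false, so the minimizer is bang-bang.
The two problems have the same $w$, $\delta_x$, and $T_0$, so no condition on
these three numbers can repair the test.

We now come to the reduction, which lists all admissible turning paths.

\begin{definition}
For $T>1$ and $|\theta|<\pi/2$, put
\begin{equation}
\Lambda(T,\theta)=\sup\bigl\{\lambda>0:\
\lambda T>\exp(\tfrac12\lambda\cos\theta)-1\bigr\}.
\label{eqn:lambda}
\end{equation}
A \emph{triple} $(\theta,\alpha,\eta)$ consists of a rotation $|\theta|<\pi/2$,
a dilation $\alpha>0$, and a reflection $\eta=\pm1$. To it we attach
\[
\Q=\begin{bmatrix}\cos\theta&-\eta\sin\theta\\
\sin\theta&\eta\cos\theta\end{bmatrix},\qquad
h=\tfrac12\alpha\cos\theta>0,\qquad k=-\tfrac12\eta\alpha\sin\theta.
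\]
\end{definition}

\begin{theorem}[Johnson's reduction, in explicit form]\label{thm:main}
Let $W=(1,0)$.
\begin{enumerate}
\item Every admissible turning path has acceleration
\begin{equation}
a(t)=\frac1{\sqrt{1+\tau^2}}\,\Q\begin{pmatrix}1\\ \tau\end{pmatrix},
\qquad \tau=\tau_1+\alpha t,\quad 0\le t\le T,
\label{eqn:normal}
\end{equation}
for exactly one triple and one real number $\tau_1$.
\item For each triple there is exactly one pair $(\tau_1,T)$ for which
(\ref{eqn:normal}) satisfies $\int_0^Ta\,dt=W$, namely
\begin{equation}
T=\frac2\alpha\sqrt{\sinh^2h+k^2},\qquad \tau_1=k\coth h-\frac{\alpha T}2.
\label{eqn:time}
\end{equation}
\item For each triple, this $T$ satisfies $T>1$ and $\alpha<\Lambda(T,\theta)$.
\item The resulting acceleration gives an admissible path if and only if
\begin{equation}
D=TM+\frac1{\alpha^2}\,\Q
\begin{pmatrix}2k\,(h\coth h-1)\\ h-\sinh h\cosh h\end{pmatrix}.
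\label{eqn:search}
\end{equation}
\end{enumerate}
Consequently, a minimizer that is neither constant nor bang-bang is given by the
triple that solves (\ref{eqn:search}) with the least $T$, and this triple has
$0<\alpha<\Lambda(\TMAX,\theta)$.
\end{theorem}

Part (1) is proved in section \ref{sec:norm}, and the rest in section
\ref{sec:solve}.

\section{Normalization}\label{sec:norm}

\subsection{The Boundary Values}
Suppose $\beta=|W|>0$, and let $\R$ be the rotation taking $W$ to $(\beta,0)$.
Replace each path $r(t)$ by $\beta^{-2}\R\,r(\beta t)$. This invertible change
rotates the acceleration, divides every duration by $\beta$, and replaces the
boundary values by $\R V_i/\beta$ and $\R D/\beta^2$. It therefore preserves
minimizers and their types, and it makes $W=(1,0)$.

\subsection{The Acceleration}
With $W=(1,0)$, inequality (\ref{eqn:positive}) gives
$E=(\cos\theta,\sin\theta)$ with $|\theta|<\pi/2$. Then
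$N=\eta(-\sin\theta,\cos\theta)$ with $\eta=\pm1$, and (\ref{eqn:frame}) is
(\ref{eqn:normal}).

For uniqueness, note that (\ref{eqn:frame}) is analytic on the whole real line,
so it is determined by its values on $[0,T]$. From it we recover $N$ as the
limit of $a$ at $+\infty$, then $E$ as the value of $a$ where $a\cdot N=0$, and
then $\tau_1+\alpha t$ as $(a\cdot N)/(a\cdot E)$. This proves part (1).

\section{Explicit Solution}\label{sec:solve}

Fix a triple. In (\ref{eqn:normal}) substitute $\tau=\sinh s$, so that
\begin{equation}
a\,dt=\frac1\alpha\,\Q\begin{pmatrix}1\\ \sinh s\end{pmatrix}ds.
\label{eqn:sub}
\end{equation}
Choosing $\tau_1$ and $T>0$ is the same as choosing the interval
$s_1\le s\le s_2$, through $\sinh s_1=\tau_1$ and $\sinh s_2=\tau_1+\alpha T$.

\subsection{Finding the Time Interval}\label{sec:time}
Since $\alpha\Q^{-1}W=(2h,2k)$, equation (\ref{eqn:sub}) turns the condition
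$\int_0^Ta\,dt=W$ into
\begin{equation}
s_2-s_1=2h,\qquad \cosh s_2-\cosh s_1=2k.
\label{eqn:chain}
\end{equation}
The first equation says that $s_1=m-h$ and $s_2=m+h$ for some $m$. The second
then says that
\[
\sinh m\,\sinh h=k,
\]
which has exactly one solution $m$. The interval $[\sinh s_1,\sinh s_2]$ has
length and midpoint
\[
\alpha T=2\cosh m\,\sinh h=2\sqrt{\sinh^2h+k^2},\qquad
\bar\tau=\sinh m\,\cosh h=k\coth h.
\]
This proves part (2).

\subsection{Bounding the Dilation}
From (\ref{eqn:time}) we have $\alpha T>2\sqrt{h^2+k^2}=\alpha$, so $T>1$. We
also have
\[
\alpha T\ge2\sinh h>e^h-1.
\]
So $\alpha$ belongs to the set in (\ref{eqn:lambda}). That set is open and
bounded, and hence $\alpha<\Lambda(T,\theta)<\infty$. This proves part (3).

\subsection{Matching the Displacement}
By (\ref{eqn:chain}), the integrals of $1$ and $\sinh s$ over $[s_1,s_2]$ are
$2h$ and $2k$. The identity $\cosh2z=1+2\sinh^2z$, used twice, gives
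\[
\int_{s_1}^{s_2}\sinh^2s\,ds=\cosh2m\,\sinh h\cosh h-h
=2k\bar\tau+\sinh h\cosh h-h.
\]
Since $T/2-t=(\bar\tau-\sinh s)/\alpha$, the second integral in
(\ref{eqn:moments}) equals
\[
\frac1{\alpha^2}\,\Q\int_{s_1}^{s_2}(\bar\tau-\sinh s)
\begin{pmatrix}1\\ \sinh s\end{pmatrix}ds
=\frac1{\alpha^2}\,\Q
\begin{pmatrix}2h\bar\tau-2k\\ h-\sinh h\cosh h\end{pmatrix}.
\]
This proves part (4).

By parts (1), (2), and (4), the triples solving (\ref{eqn:search}) correspond
one to one with the admissible turning paths. A turning minimizer is the fastest
of these. It has $T\le\TMAX$, and the set in (\ref{eqn:lambda}) grows with $T$,
so part (3) gives $\alpha<\Lambda(\TMAX,\theta)$. The proof of Theorem
\ref{thm:main} is complete.

\subsection{Recovering the Bisection Bounds}
Formula (\ref{eqn:time}) makes a bracket for $\tau_1$ unnecessary. For
completeness we derive the one in \cite[Lemma 4.5]{johnson}, which in our
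notation is
\[
-e^{2h}\max\Bigl\{\frac12,\frac{1-2k}{2h}\Bigr\}<\tau_1<
\max\Bigl\{0,\frac{1+2k}{2h}\Bigr\}.
\]
The upper bound follows from $2h\tau_1<\int_{s_1}^{s_2}\sinh s\,ds=2k$. For the
lower bound, $-\tau_1<\frac12e^{-s_1}=e^{2h}\cdot\frac12e^{-s_2}$. If $s_2\ge0$
then $\frac12e^{-s_2}\le\frac12$, and if $s_2<0$ then
\[
2h\cdot\tfrac12e^{-s_2}<\int_{s_1}^{s_2}\tfrac12e^{-s}\,ds
=\int_{s_1}^{s_2}\tfrac12e^{s}\,ds-2k<1-2k.
\]

\section{Conclusion}

In the variable $s$, Johnson's reduction is the problem of fitting a catenary to
a chord, and the duration, the displacement, and the bound on the dilation all
come from its solution. What is left for numerical work is the explicit equation
(\ref{eqn:search}). We make no claim that it has only one solution, so solutions
must be compared by their durations (\ref{eqn:time}). The same comparison
decides whether a bang-bang path in Proposition \ref{prop:cases}(3) with
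$\epsilon(\delta_x-w)<0$ is the minimizer.

\end{document}
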